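# The differential equations of the BFGS and limited-memory BFGS methods with small time steps for linearly constrained strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the curves that the BFGS and limited-memory BFGS (L-BFGS) methods follow when the line search is replaced by a time step $h\to0$. The objective is assumed strongly convex on the feasible affine space, with a Lipschitz Hessian bounded by $L$. Let $m$ be the memory and $\eta I$ the initial inverse Hessian. When $mh\to0$, we obtain three limits, none of which depends on $m$.

- If $h/\eta\to0$ and $\eta L$ stays below a constant less than 2, the limit is the projected Newton flow, uniformly for all time.
- If $h/\eta$ is fixed, the limit solves a new equation: the Newton flow with an inertia that resists only turning.
- If $h/\eta\to\infty$ and the Cauchy point is not optimal, the iterates run straight to that point and then follow a geodesic of its level set.

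The constant 2 is sharp. With the standard choice of $\eta$, the corresponding threshold is condition number 2. For fixed $h/\eta$ we also find the limit for memory of order $1/h$ and for full BFGS. On quadratics with generic data, the full BFGS flow reduces to a Riccati equation, which gives the objective value and the asymptotic error in closed form.

## 1 Introduction

We study the problem

$$\min_x\ f(x)\qquad\text{subject to}\quad Ax=b. \tag{1}$$

Throughout, $g$ and $G$ denote the gradient and the Hessian of the restriction of $f$ to the feasible set. A continuation method solves (1) by following a differential equation to its steady state [1, 5, 18]. The gradient flow is cheap to evaluate but stiff. The Newton flow $G\dot x=-g$ converges at a rate independent of the conditioning, but it involves second derivatives.

Luo and Xiao [13] discretize a regularized Newton flow. In the phase that they call well-posed, they replace the regularized Hessian by a BFGS matrix built from one secant pair, and a time step takes the place of the line search. They prove that the projected gradients tend to zero along a subsequence. This leaves open the question on which the design rests: *which curve does a quasi-Newton iteration follow when its time step is small?* It is not evident that the answer involves the Newton flow. One pair changes the initial matrix only in rank two, and further pairs may be almost parallel to it.

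For full BFGS, the classical theory shows that the directions approach Newton directions as the iterates converge [6, 7]. That theory depends on retaining every pair. The standard analyses of L-BFGS, with a line search [12] or a constant step [4], bound the eigenvalues of the quasi-Newton matrix and do not identify the path. Georg [9] traces curves by full Broyden updates. The effect of the initial matrix is studied by Powell [15] on quadratics of two variables, by Rodomanov and Nesterov [16] through determinant bounds, and by Asl and Overton [3] on a nonsmooth function. A limiting differential equation is known for Nesterov's method [17], but we know of none for L-BFGS.

We derive such equations when $\mu I\preceq G\preceq LI$ with $\mu>0$ and $G$ is Lipschitz continuous. Let $h$ be the time step, $m$ the memory and $\eta I$ the initial inverse Hessian. If $mh\to0$ and $\sigma=h/\eta$ is fixed, the iterates converge on bounded time intervals to the solution of

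$$\sigma\,\ddot x^{\perp}+G(x)\dot x+g(x)=0, \tag{2}$$

where $\ddot x^\perp$ is the component of the acceleration orthogonal to the velocity (Theorem 1). The closest known system is the inertial Newton system of Alvarez, Attouch, Bolte and Redont [2], which contains the whole acceleration.

Both extremes of (2) are also limits of the discrete method when $mh\to0$. If $\sigma\to0$ and $\eta\le\bar\eta<2/L$, a single secant pair suffices to follow the Newton flow for all time, with error $O(\sigma)$ independently of the dimension (Theorem 2). The bound $2/L$ is sharp (Theorem 5). For the formula of [13] with small time steps, these two theorems show that the Newton flow is followed when $L/\mu<2$, and need not be when $L/\mu>2$. If $\sigma\to\infty$, the limit curve stops descending at the Cauchy point and, unless that point is optimal, winds along a geodesic of its level set (Theorem 3).

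Theorem 1 also covers memory of order $1/h$, which gives a delay equation, and full BFGS. On quadratics the full BFGS flow has a matrix conservation law (Theorem 4). For generic data it attains the Newton rate. When $\mu\le\sigma\le L$, it lags behind the Newton flow by the time $\sum_{\lambda_i<\sigma}\ln(2\sigma/\lambda_i-1)$, up to an error of at most $\ln(2L/\mu)$, where the $\lambda_i$ are the eigenvalues of $G$.

Section 2 describes the iteration and its limit flow. Section 3 proves the three limit theorems. Section 4 treats quadratic problems, and section 5 gives conclusions.

## 2 The quasi-Newton continuation method

In this section we first state the iteration and remove the constraint. We then split the search direction into a part along the last step and a part across it. This splitting leads to the limit flow.

### 2.1 The iteration and its linear conservation law

For $y^Ts>0$, the inverse BFGS update is

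$$\mathcal U_{s,y}(H)=V^THV+\frac{ss^T}{y^Ts},\qquad V=I-\frac{ys^T}{y^Ts}. \tag{3}$$

It preserves positive definiteness and satisfies $\mathcal U_{s,y}(H)y=s$. It is unchanged when $s$ and $y$ are multiplied by a common factor.

Let $x_0$ be feasible and let $P$ be the orthogonal projection onto the null space of $A$. Put $g_k=P\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The method with memory $m\in\{1,2,\dots,\infty\}$ is

$$d_k=-H_kg_k,\qquad x_{k+1}=x_k+h_kd_k. \tag{4}$$

Here $H_k$ is obtained from $\eta_kI$ by applying (3) to the pairs $(s_j,y_j)$ for $j=\max\{0,k-m\},\dots,k-1$, in this order [14]. We call $\eta_k>0$ the *seed* and put $t_k=h_0+\dots+h_{k-1}$. Full BFGS is the case $m=\infty$ with a constant seed. The *standard seed* [12] is

$$\eta_k=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}},\qquad k\ge1. \tag{5}$$

By induction, $H_k$ maps the null space of $A$ into itself, so every iterate is feasible. This is the conservation law used in [13]. If the $n$ columns of $Q$ are an orthonormal basis of that space, then (4) is the unconstrained method applied to $\xi\mapsto f(x_0+Q\xi)$. We therefore work in $\mathbb R^n$ from now on, with $g=\nabla f$ and $G=\nabla^2f$.

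**Remark 1.** The matrix of [13], while its safeguard is inactive, is

$$B_k=I-\frac{s_{k-1}s_{k-1}^T}{s_{k-1}^Ts_{k-1}}+\frac{y_{k-1}y_{k-1}^T}{y_{k-1}^Ty_{k-1}}.$$

Its inverse is $H_k/\eta_k$, with $m=1$ and the seed (5). The step $-\frac{\Delta t_k}{1+\Delta t_k}B_k^{-1}g_k$ of [13] is therefore (4) with $h_k=\Delta t_k/((1+\Delta t_k)\eta_k)$.

### 2.2 The decomposition of the search direction

Let the seed be a constant $\eta$, and suppose that $y_j^Ts_j>0$ for all $j$. For $k\ge1$ define

$$\tau_k=\frac{s_{k-1}}{\|s_{k-1}\|},\qquad v_k=\frac{y_{k-1}}{\|s_{k-1}\|},\qquad a_k=\tau_k^Tv_k,\qquad w_k=-g_k^T\tau_k,\qquad \ell_k=\frac{w_k}{a_k},$$

$$r_k=g_k+\ell_kv_k,\qquad \Pi_k=I-\tau_k\tau_k^T,\qquad K_k=\frac1\eta\Pi_kH_k\Pi_k,\qquad \Delta_k=\tau_{k+1}-\tau_k .$$

Thus $\ell_k$ is the secant estimate of the distance to the minimizer along $\tau_k$, and $r_k\perp\tau_k$ is the estimated gradient there.

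**Lemma 1.** *For $k\ge1$,*

$$d_k=\Big(\ell_k+\frac{\eta\,v_k^TK_kr_k}{a_k}\Big)\tau_k-\eta K_kr_k,\qquad -g_k^Td_k=\ell_kw_k+\eta\,r_k^TK_kr_k. \tag{6}$$

*Let $k_0=\max\{1,k-m+1\}$ and $u_k\perp\tau_k$, and define*

$$u_j=u_{j+1}+\frac{\Delta_j^Tu_{j+1}}{a_j}\,v_j,\qquad j=k-1,\dots,k_0. \tag{7}$$

*Then*

$$u_k^TK_ku_k=\|u_{k_0}\|^2+\frac1\eta\sum_{j=k_0}^{k-1}\frac{(\Delta_j^Tu_{j+1})^2}{a_j}. \tag{8}$$

**Proof.** The secant equation reads $H_kv_k=\tau_k$. Since $g_k=r_k-\ell_kv_k$, we have $d_k=\ell_k\tau_k-H_kr_k$. The component of $H_kr_k$ orthogonal to $\tau_k$ is $\eta K_kr_k$. Its component along $\tau_k$ is determined by $v_k^TH_kr_k=\tau_k^Tr_k=0$. This gives the first identity in (6), and expanding $g_k^TH_kg_k$ gives the second.

Up to scaling, the stored pairs are $(\tau_j,v_j)$ for $k_0\le j\le k$. For any $u$,

$$u^T\mathcal U_{\tau_j,v_j}(H)u=(V_ju)^TH(V_ju)+\frac{(\tau_j^Tu)^2}{a_j},\qquad V_ju=u-\frac{\tau_j^Tu}{a_j}v_j\perp\tau_j .$$

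We have $V_ku_k=u_k$. Also, $u_{j+1}\perp\tau_{j+1}$ implies $\tau_j^Tu_{j+1}=-\Delta_j^Tu_{j+1}$, so that $V_ju_{j+1}=u_j$. Applying the displayed identity for $j=k,\dots,k_0$ gives (8). $\square$

### 2.3 The quasi-Newton flow

For a point $x$ and a unit vector $\tau$, put

$$v=G(x)\tau,\quad a=\tau^Tv,\quad w=-g(x)^T\tau,\quad \ell=\frac wa,\quad r=g(x)+\ell v,\quad \Pi=I-\tau\tau^T.$$

Fix $\sigma\in(0,\infty)$ and $\theta\in[0,\infty]$. They will be the values of $h/\eta$ and $\lim mh$. The *quasi-Newton flow* is

$$\dot x=\ell\tau,\qquad \dot\tau=-\frac{K(t)\,r}{\sigma\ell},\qquad x(0)=x_0,\quad\tau(0)=-\frac{g_0}{\|g_0\|}. \tag{9}$$

The matrix $K(t)$ is defined by continuous versions of (7) and (8). The equation

$$\dot u=-\frac{\dot\tau^Tu}{a}\,v \tag{10}$$

preserves $\tau^Tu$. Let $t_\theta=\max\{0,t-\theta\}$. Then $K(t)$ is the symmetric matrix such that $K(t)\tau(t)=0$ and

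$$u(t)^TK(t)u(t)=\|u(t_\theta)\|^2+\sigma\int_{t_\theta}^t\frac{(\dot\tau^Tu)^2}{a}\,ds \tag{11}$$

for every solution $u\perp\tau$ of (10).

**Remark 2.** For $\theta=0$ we have $K=\Pi$. Since $\ddot x^\perp=\ell\dot\tau$ and $r=G\dot x+g$, the system (9) is then equation (2). The tangential component of (2) fixes the speed $\ell$, and the normal component fixes the turning.

## 3 Algorithm Analysis

We first show that the flow (9) exists for all time and is the limit of the iteration. We then treat $h/\eta\to0$ and $h/\eta\to\infty$. The following assumption holds in the rest of the paper.

**Assumption 1.** *The function $f$ is twice continuously differentiable, $g_0\neq0$, and there are constants $0<\mu\le L$ and $M\ge0$ such that*

$$\mu I\preceq G(x)\preceq LI,\qquad \|G(x)-G(x')\|\le M\|x-x'\|\qquad\text{for all }x,x'.$$

We write $x^*$ for the minimizer and $\kappa=L/\mu$. The vector $v_k$ is an average of $G$ over $[x_{k-1},x_k]$ applied to $\tau_k$. Hence $\mu\le a_k\le L$ and $\|v_k\|\le L$. For the same reason the seed (5) lies in $[1/L,1/\mu]$, and with that seed we take $\eta_0$ in the same interval. The letters $c$ and $C$ denote positive constants that may change from line to line.

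**Lemma 2.** *For every $\sigma\in(0,\infty)$ and $\theta\in[0,\infty]$, the system (9)–(11) has a unique $C^1$ solution on $[0,\infty)$ with $w>0$. The derivatives $\dot x$ and $\dot\tau$ are Lipschitz on bounded intervals.*

**Proof.** Let $\Phi$ be the fundamental matrix of (10) with $\Phi(0)=I$. Let $\dot J=\Phi^T\dot\tau\dot\tau^T\Phi/a$ with $J(0)=0$. Then (11) says

$$K(t)=\Pi\,\Phi(t)^{-T}\big[\Phi(t_\theta)^T\Phi(t_\theta)+\sigma(J(t)-J(t_\theta))\big]\Phi(t)^{-1}\Pi .$$

So $(x,\tau,\Phi,J)$ solves an ordinary differential equation if $\theta\in\{0,\infty\}$, and an equation with constant delay otherwise. The right-hand side is locally Lipschitz where $\|\tau\|=1$, $w>0$ and $\det\Phi\ne0$. Picard's theorem, applied on successive intervals of length $\theta$ in the delayed case, gives a unique maximal solution on some interval $[0,T^*)$.

Suppose that $T^*<\infty$. Since $\frac d{dt}f(x)=-\ell w<0$, the quantities $x$, $w$, $\ell$ and $r$ are bounded, and $G(x(t))$ is Lipschitz in $t$. For a solution $u\perp\tau$ of (10), we have $u^TG^{-1}\dot u=0$ because $G^{-1}v=\tau$. Hence $|\frac d{dt}u^TG^{-1}u|\le C\|u\|^2$ almost everywhere, and $\|u(s)\|\le C\|u(t)\|$ for all $s,t<T^*$. By (11),

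$$\|K(t)\|\le C\,(1+\mathcal I(t)),\qquad \mathcal I(t)=\int_0^t\|\dot\tau\|^2ds. \tag{12}$$

Put $\psi=-r^T\dot\tau/w=r^TKr/(\sigma\ell w)\ge0$. We have $\dot w=-w-r^T\dot\tau+\ell v^T\dot\tau$ and $\dot a=2v^T\dot\tau+\tau^T\dot G\tau$. Therefore, almost everywhere,

$$\frac d{dt}\ln\frac w{\sqrt a}=-1+\psi-\frac{\tau^T\dot G\tau}{2a}.$$

The last term is bounded, so $w\ge c$. Since $w$ is also bounded above, $\int_0^{T^*}\psi\,dt<\infty$. Moreover,

$$\dot{\mathcal I}=\frac{\|Kr\|^2}{(\sigma\ell)^2}\le\frac a\sigma\|K\|\psi\le C\psi\,(1+\mathcal I).$$

By Gronwall's inequality $\mathcal I$ is bounded. By (12), so are $K$ and $\dot\tau$, and hence $\Phi$, $\Phi^{-1}$ and $J$. The solution thus stays in a compact subset of the domain, which contradicts $T^*<\infty$.

On bounded intervals all four unknowns have bounded derivatives, so the right-hand sides in (9) are Lipschitz in $t$. $\square$

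**Theorem 1.** *Let Assumption 1 hold, and fix $\sigma\in(0,\infty)$, $\theta\in[0,\infty]$ and $T>0$. Run (4) with $h_k=h$, $\eta_k=h/\sigma$ and memory $m$, and put*

$$\varepsilon=h+\big|\min\{mh,T\}-\min\{\theta,T\}\big|.$$

*There are constants $C$ and $\varepsilon_0>0$, independent of $h$ and $m$, such that $\varepsilon\le\varepsilon_0$ implies*

$$\max_{kh\le T}\|x_k-x(kh)\|\le C\varepsilon,$$

*where $x(t)$ solves (9)–(11). In particular, L-BFGS follows (2) with error $O(mh)$, and full BFGS follows the flow with $\theta=\infty$ with error $O(h)$.*

**Proof.** Put $p_j=\Delta_j/h$, $D_j=\|p_j-\dot\tau(t_j)\|$ and

$$E_k=\max_{1\le j\le k}\|x_j-x(t_j)\|+\max_{1\le j\le k}\|\tau_j-\tau(t_j)\|+h\sum_{j=1}^{k-1}D_j .$$

Since $x_1=x_0-h\eta g_0$ and $\tau_1=\tau(0)$, we have $E_1\le Ch$. Choose $\delta\in(0,1]$ so small that $E_k\le\delta$ implies $w_j\ge\frac12\min_{[0,T]}w$ for $j\le k$. Suppose inductively that $t_k\le T$, $E_k\le\delta$, and $D_j\le1$ for $j<k$.

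For $j\le k$, the segment $[x_{j-1},x_j]$ lies within $O(E_k+h)$ of $x(t_j)$. So $v_j$, $a_j$, $\ell_j$ and $r_j$ differ from their continuous counterparts at $t_j$ by $O(E_k+h)$.

The recursion (7) is $u_j=(I+h\Gamma_j)u_{j+1}$, with bounded matrices $\Gamma_j=v_jp_j^T/a_j$. Equation (10) is $\dot u=-\Gamma u$, with the Lipschitz matrix $\Gamma=v\dot\tau^T/a$, and

$$\|\Gamma_j-\Gamma(t_j)\|\le C(E_k+h+D_j).$$

Thus (7) is a perturbed Euler scheme for (10), run backwards in time. For a unit vector $z$, take $u_k=\Pi_kz$ and $u(t_k)=\Pi(t_k)z$. The discrete Gronwall inequality and $h\sum_{j<k}D_j\le E_k$ give

$$\|u_j-u(t_j)\|\le C(E_k+h),\qquad k_0\le j\le k.$$

The last term of (8) equals $\sigma h\sum_j(p_j^Tu_{j+1})^2/a_j$. It therefore differs by $O(E_k+h)$ from the last term of (11), with the integral taken over $[t_{k_0},t_k]$. Also $|t_{k_0}-\max\{0,t_k-\theta\}|\le\varepsilon$. Since $z$ is arbitrary and both matrices are symmetric,

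$$\|K_k-K(t_k)\|\le C(E_k+\varepsilon).$$

Now (6), with $\eta=h/\sigma$ and $\ell_k\ge c$, gives

$$d_k=\ell_k\tau_k+O(h),\qquad \tau_{k+1}=\frac{d_k}{\|d_k\|}=\tau_k-h\frac{K_kr_k}{\sigma\ell_k}+O(h^2).$$

Hence $D_k+\|d_k-\dot x(t_k)\|\le C(E_k+\varepsilon)$. By Lemma 2,

$$E_{k+1}\le(1+Ch)E_k+Ch\varepsilon.$$

It follows that $E_{k+1}$ and $D_k$ are at most $C\varepsilon$, with $C$ independent of $k$. For small $\varepsilon_0$ this closes the induction. $\square$

We now turn to the Newton flow $G(x)\dot x=-g(x)$. Its solution $x_N$ through $x_0$ is given by

$$g(x_N(t))=\mathrm e^{-t}g_0. \tag{13}$$

The next lemma combines Fletcher's eigenvalue property of the update [8] with the bounded deterioration idea of [6].

**Lemma 3.** *There is a constant $C_0=C_0(\mu,L,M)$ with the following property. Let $s=x'-x\ne0$, $y=g(x')-g(x)$ and $C_0\|s\|\le1/2$. If $\alpha G(x)^{-1}\preceq H\preceq\beta G(x)^{-1}$ with $0<\alpha\le1\le\beta$, then*

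$$\alpha(1-C_0\|s\|)\,G(x')^{-1}\preceq\mathcal U_{s,y}(H)\preceq\beta(1+C_0\|s\|)\,G(x')^{-1}.$$

**Proof.** Write $G=G(x)$. Formula (3) keeps its form in the variables $\hat s=G^{1/2}s$, $\hat y=G^{-1/2}y$ and $\hat H=G^{1/2}HG^{1/2}$. Scale the pair so that $\|\hat s\|=1$. Then $\hat y=\hat s+O(\|s\|)$ and $\hat V=I-\hat s\hat s^T+O(\|s\|)$. The quadratic form of the updated matrix at $z$ lies between $\alpha$ and $\beta$ times

$$\|\hat Vz\|^2+\frac{(\hat s^Tz)^2}{\hat y^T\hat s}=(1+O(\|s\|))\|z\|^2 .$$

Replacing $G(x)$ by $G(x')$ costs another factor $1+O(\|s\|)$. $\square$

**Theorem 2.** *Let Assumption 1 hold and fix $\bar\eta<2/L$. There are constants $c$ and $C$, depending only on $\mu,L,M,\|g_0\|$ and $\bar\eta$, with the following property. Let the steps and seeds be chosen in any way such that*

$$0<h_k\le h,\qquad \underline\eta\le\eta_k\le\bar\eta,\qquad mh\le c,\qquad h\le c\,\underline\eta .$$

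*Put $\pi_k=\prod_{j<k}(1-h_j)$. Then for all $k\ge0$,*

$$\|g_k-\pi_kg_0\|\le C\,\frac h{\underline\eta}\,\pi_k,\qquad \|x_k-x_N(t_k)\|\le C\,\frac h{\underline\eta}. \tag{14}$$

**Proof.** Put

$$\alpha=\min\{1,\mu\underline\eta\},\qquad \beta=\max\{1,L\bar\eta\}<2,\qquad q=\max\{1-\alpha/2,\ \beta/2\}.$$

Then $1/(1-q)\le C/\underline\eta$, and for small $c$ we have $h\le(1-q)/2$. Write $G_j=G(x_j)$ and $|z|_j=\|G_j^{-1/2}z\|$.

Suppose inductively that $\|g_j-\pi_jg_0\|\le\frac12\pi_j\|g_0\|$ for $j\le k$, and that $\|d_j\|\le2\|g_j\|/\mu$ for $j<k$. Then $\|s_j\|\le Ch_j\pi_j$ for $j<k$. Every seed matrix lies between $\alpha G(x)^{-1}$ and $\beta G(x)^{-1}$ for all $x$. We apply Lemma 3 at most $m$ times and use $mh\le c$. This shows that the spectrum of $G_j^{1/2}H_jG_j^{1/2}$ lies in $[\alpha/2,\,1+\beta/2]$ for $j\le k$. Hence $\|d_k\|\le2\|g_k\|/\mu$ and

$$|(I-G_jH_j)z|_j\le q\,|z|_j,\qquad j\le k. \tag{15}$$

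Let $e_j=g_j+G_jd_j=(I-G_jH_j)g_j$ be the residual of the Newton equation, and let $\bar y_j=y_j/h_j$. Both $\bar y_j-G_jd_j$ and $\bar y_j-G_{j+1}d_j$ are $O(h_j\pi_j^2)$. Therefore

$$g_{j+1}=e_j-(1-h_j)\bar y_j+O(h_j\pi_j^2).$$

By the secant equation $H_{j+1}\bar y_j=d_j$, the matrix $I-G_{j+1}H_{j+1}$ maps $\bar y_j$ to a vector of size $O(h_j\pi_j^2)$. Thus, for $j<k$,

$$e_{j+1}=(I-G_{j+1}H_{j+1})\,e_j+O(h_j\pi_j^2). \tag{16}$$

Since $\|e_j\|\le C\pi_j$, we also have $|e_j|_{j+1}\le|e_j|_j+Ch_j\pi_j^2$. Put $\rho_j=|e_j|_j/\pi_j$. From (15), (16) and $q/(1-h)\le(1+q)/2$, we obtain

$$\rho_{j+1}\le\tfrac12(1+q)\rho_j+Ch_j\pi_j .$$

Because $\sum_jh_j\pi_j=\sum_j(\pi_j-\pi_{j+1})\le1$, summation gives $\sum_{j\le k}\rho_j\le C/\underline\eta$.

Finally, $g_{j+1}=(1-h_j)g_j+h_je_j+O(h_j^2\pi_j^2)$ for $j\le k$. Dividing by $\pi_{j+1}$ and summing, we get

$$\Big\|\frac{g_{k+1}}{\pi_{k+1}}-g_0\Big\|\le Ch\sum_{j\le k}(\rho_j+h_j\pi_j)\le C\frac h{\underline\eta}.$$

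For small $c$ this closes the induction and proves the first bound in (14).

Since $h\le1/2$, we have $\mathrm e^{-(1+h)t_k}\le\pi_k\le\mathrm e^{-t_k}$, and so $|\pi_k-\mathrm e^{-t_k}|\le h$. By (13) and strong convexity, $\mu\|x_k-x_N(t_k)\|\le\|g_k-\mathrm e^{-t_k}g_0\|$. This gives the second bound. $\square$

**Remark 3.** The matrix $H_k$ need not be close to $G_k^{-1}$. By (16), each step performs one sweep of a convergent iteration for the Newton equation, and the secant pair carries the result to the next step.

**Corollary 1.** *Let Assumption 1 hold, let $m<\infty$ be fixed, and let $h_k\le h\to0$. With the standard seed and $\kappa<2$, we have $\sup_k\|x_k-x_N(t_k)\|=O(h)$. If the standard seed is multiplied by $\sqrt h$, this error is $O(\sqrt h)$ for every $\kappa$.*

**Proof.** In the first case take $\underline\eta=1/L$ and $\bar\eta=1/\mu$. In the second take $\underline\eta=\sqrt h/L$ and, for small $h$, $\bar\eta=1/L$. $\square$

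For the other extreme, let $x_C$ be the Cauchy point, that is, the minimizer of $f$ on the ray from $x_0$ in the direction $-g_0$. This ray is tangent at $x_C$ to the level set of $f$. If $x_C\ne x^*$, let $X(s)$ be the unit-speed $C^1$ curve that runs along the ray to $x_C$ and then solves

$$X''=-\frac{X'^TG(X)X'}{\|g(X)\|^2}\,g(X). \tag{17}$$

This is the geodesic equation of the level set. It preserves $g(X)^TX'=0$, and hence $f(X)$ and $\|X'\|$. Its right-hand side is locally Lipschitz and the level set is compact, so $X$ is uniquely defined for all $s\ge0$.

**Theorem 3.** *Let Assumption 1 hold and let $x_C\neq x^*$. Consider a sequence of runs of (4), each with a constant step $h$, a constant seed $\eta$ and memory $m$, such that $mh\to0$ and $h/\eta\to\infty$. Then the length of the polygon $x_0x_1x_2\cdots$ tends to infinity. Parametrized by arc length, the polygon converges to $X$ uniformly on every interval $[0,S]$.*

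**Proof.** Put $\rho=\sqrt{\eta/h}$, so that $\rho\to0$ and $\eta=h\rho^2$. On $X$ we have $f\ge f(x_C)>f(x^*)$, so $\|g(X)\|\ge2\gamma$ for some $\gamma>0$. Let $S_k$ be the length of the polygon up to $x_k$. Let $k^*\le\infty$ be the first index with $S_k\ge S$ or $\|g_k\|<\gamma$. For $k<k^*$, the quantities $g_k$, $w_k$ and $r_k$ are uniformly bounded. All estimates below are for runs late enough in the sequence.

(i) Choose $c_0>0$ with $\mu\gamma^2/(32c_0)>4\kappa c_0$. We prove by induction that

$$w_k\ge c_0\rho,\qquad\|K_k-\Pi_k\|\le Cmh,\qquad\|\Delta_k\|\le C_1\eta/w_k\qquad(1\le k<k^*). \tag{18}$$

Initially $w_1\ge\|g_0\|/2$. Suppose that (18) holds before $k$ and that $w_k\ge c_0\rho$. Then $\|\Delta_j\|\le Ch\rho$ for $j<k$. In (7) we have $\|u_j-u_{j+1}\|\le\kappa\|\Delta_j\|\|u_{j+1}\|$. Hence (8) gives

$$\|K_k-\Pi_k\|\le C\,(mh\rho+mh^2\rho^2/\eta)\le Cmh\le\tfrac12 .$$

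By (6), $\|d_k-\ell_k\tau_k\|\le C_2\eta$, where $C_2$ does not depend on $C_1$. Since $\eta/\ell_k\le Ch\rho$, we obtain $\ell_k/2\le\|d_k\|\le2\ell_k$ and $\|\Delta_k\|\le2C_2\eta/\ell_k$. So we may take $C_1=2C_2L$.

The second identity in (6) now gives

$$w_{k+1}=\frac{\ell_kw_k+\eta r_k^TK_kr_k}{\|d_k\|}-a_{k+1}h\|d_k\|\ \ge\ w_k-C\eta+\frac{\eta\mu\|r_k\|^2}{4w_k}-2\kappa hw_k .$$

If $w_k\ge2c_0\rho$, this is at least $c_0\rho$. Otherwise $\|r_k\|\ge\gamma-\kappa w_k\ge\gamma/2$, and

$$w_{k+1}-w_k\ge h\rho\Big(\frac{\mu\gamma^2}{32c_0}-4\kappa c_0-C\rho\Big)\ge0 .$$

This proves (18).

(ii) For $1\le k<k^*$ we have $hw_k/(2L)\le\|s_k\|\le Ch$. Hence $k^*<\infty$, and

$$\|\Delta_k\|+\frac{\eta}{\|d_k\|}\le C\Big(\frac\rho{w_k}\Big)^2\|s_k\|\le C\|s_k\|. \tag{19}$$

By (6),

$$\Delta_k=-\frac{\eta K_kr_k}{\|d_k\|}-\frac12\|\Delta_k\|^2\tau_k,$$

and by (18), $K_kr_k=g_k+O(w_k+mh)$. With (19), this shows that the component of $\Delta_k/\|s_k\|$ orthogonal to $g_k$ is $O(\rho+mh)$.

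(iii) Interpolate $x_k$ and $\tau_k$ linearly at the nodes $S_k$, $k\le k^*$, with $\tau_0=\tau_1$. By (19), the interpolants are uniformly Lipschitz, and the derivative of the first differs from the second by $O(h)$. Every subsequence therefore has a further subsequence on which $S_{k^*}\to S^*$ and the interpolants converge uniformly to a unit-speed curve $Y$ on $[0,S^*]$ and to its Lipschitz derivative $Y'$. We have $\|g(Y)\|\ge\gamma$.

Put $W=-g(Y)^TY'$. By (18), $W\ge0$. By (19), $Y''=0$ where $W>0$. By (ii) and weak* convergence of the derivatives, $Y''$ is parallel to $g(Y)$ almost everywhere.

Where $W>0$ we have $W'=-Y'^TGY'<0$, so $W$ cannot become positive after it has vanished. Thus $Y$ follows the initial ray until it reaches $x_C$, and $W=0$ afterwards. Differentiating $W=0$ gives $g^TY''=-Y'^TGY'$. Since $Y''$ is parallel to $g$, this is (17).

Hence $Y=X$ on $[0,S^*]$, and $\|g(Y(S^*))\|\ge2\gamma$. So eventually $\|g_{k^*}\|>\gamma$, which forces $S_{k^*}\ge S$. Since the subsequence and $S$ were arbitrary, the theorem follows. $\square$

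## 4 Quadratic Test Problems

In this section $f(x)=\frac12(x-x^*)^TG(x-x^*)$ with a constant matrix $G$ and $n\ge2$. We use the variable $z=G^{1/2}(x-x^*)$, in which the Newton flow is $\mathrm e^{-t}z_0$. We first solve the flow of full BFGS. We then show that the thresholds in Theorem 2 and Corollary 1 are sharp.

**Theorem 4.** *Let $x(t)$ solve (9)–(11) with $\theta=\infty$, and suppose that $\sigma$ is not an eigenvalue of $G$. Put $\hat G=G/\sigma$. Let the $n-1$ columns of $R_0$ be orthonormal and orthogonal to $G^{1/2}g_0$, and define*

$$Y_0=R_0^T(\hat G-I)R_0,\qquad\Omega=\big(R_0^T(\hat G-I)^2R_0\big)^{1/2},$$

$$F(t)=\cosh(t\Omega)+\Omega^{-1}\sinh(t\Omega)\,Y_0 .$$

*Then $F(t)$ is invertible for $t\ge0$, and*

$$2f(x(t))=\mathrm e^{-2t}\left[\Big(\frac{\|\hat Gz_0\|\det(F+\dot F)}{\det\hat G\,\det F}\Big)^2+\|F^{-T}R_0^Tz_0\|^2\right]. \tag{20}$$

*If, in addition, no eigenvector of $G$ with eigenvalue below $\sigma$ is orthogonal to $g_0$, then*

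$$\lim_{t\to\infty}\mathrm e^{t}\,(x(t)-x^*)=\det(I+\Omega^{-1})\,\det(I-\sigma G^{-1})\;(G-\sigma I)^{-1}g_0. \tag{21}$$

**Proof.** (i) We write the flow in a moving frame. This step holds for every $\theta$. With $\Phi$ as in Lemma 2, put

$$q=\frac{G^{1/2}\tau}{\sqrt a},\qquad U=\Phi\,G^{1/2}R_0,\qquad R=G^{-1/2}U,$$

$$\omega=\frac{U^T\dot\tau}{\sqrt a},\qquad\chi=\frac w{\sqrt a},\qquad\zeta=R^Tz,\qquad N=\frac{U^TKU}\sigma .$$

The columns of $U$ solve (10) and are orthogonal to $\tau$. Hence $R^Tq=0$ and $\dot R=-q\omega^T$. So $[q,R]$ remains an orthogonal matrix, and $\dot q=R\omega$. The statement does not depend on the choice of $R_0$, and we choose it so that $\det[q,R]=1$.

We have $z=R\zeta-\chi q$, $\dot z=\chi q$ and $r=U\zeta$. Equations (9) and (11) become

$$\dot\zeta=\chi\omega=-N\zeta,\qquad\dot\chi=-\chi-\zeta^T\omega,\qquad N=R(t_\theta)^T\hat GR(t_\theta)+\int_{t_\theta}^t\omega\omega^Tds. \tag{22}$$

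(ii) Now let $\theta=\infty$ and $Y=N-I$, so that $\dot Y=\omega\omega^T$ and $Y(0)=Y_0$. Differentiating $\chi\omega=-N\zeta$ gives

$$-(\chi+\zeta^T\omega)\omega+\chi\dot\omega=-(\omega^T\zeta)\omega-\chi N\omega,$$

that is, $\dot\omega=-Y\omega$. It follows that $RY-q\omega^T$ has zero derivative.

Initially $q_0=-\hat Gz_0/\|\hat Gz_0\|$. Hence $0=R_0^T\hat Gz_0=N_0\zeta_0-\chi_0R_0^T\hat Gq_0$, and so $\omega_0=-R_0^T\hat Gq_0$. We obtain the conservation law

$$RY-q\omega^T=(\hat G-I)R_0. \tag{23}$$

Multiplying each side on the left by its transpose gives $Y^2+\omega\omega^T=\Omega^2$. Therefore

$$\dot Y=\Omega^2-Y^2 .$$

We linearize this Riccati equation in the usual way [10]. The solution of $\dot F=YF$ with $F(0)=I$ is invertible and satisfies $\ddot F=\Omega^2F$. It is therefore the matrix in the statement, and $N=(F+\dot F)F^{-1}$.

By (22),

$$\frac d{dt}(F^T\zeta)=-F^T\zeta,\qquad \frac d{dt}\ln\det N=\omega^TN^{-1}\omega=1+\frac{\dot\chi}\chi .$$

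Also $\det N_0=\det\hat G\cdot q_0^T\hat G^{-1}q_0$ and $\chi_0=\|\hat Gz_0\|\,q_0^T\hat G^{-1}q_0$. Thus

$$\zeta=\mathrm e^{-t}F^{-T}\zeta_0,\qquad\chi=\mathrm e^{-t}\,\frac{\|\hat Gz_0\|\det N}{\det\hat G}. \tag{24}$$

Since $2f=\chi^2+\|\zeta\|^2$, this proves (20).

(iii) The matrix $Y$ is nondecreasing and $Y^2\preceq\Omega^2$, so it has a limit $Y_\infty$. Then $\omega\omega^T=\Omega^2-Y^2$ is both convergent and integrable. Hence $\omega\to0$ and $Y_\infty^2=\Omega^2$.

Suppose that $Y_\infty\xi=-\beta\xi$ with $\beta>0$ and $\|\xi\|=1$. Then $\xi^TY_0\xi\le-\beta$, while $\|Y_0\xi\|^2+(\omega_0^T\xi)^2=\beta^2$. By the Cauchy–Schwarz inequality, $Y_0\xi=-\beta\xi$ and $\omega_0^T\xi=0$. By (23) at $t=0$, $R_0\xi$ is then an eigenvector of $G$ with eigenvalue below $\sigma$. It is orthogonal to $G^{1/2}g_0$, and hence to $g_0$, contrary to the hypothesis. So $Y_\infty=\Omega$.

By (23), $R\to(\hat G-I)R_0\Omega^{-1}$. For every vector $p$,

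$$p^Tq=\det[p,R]\ \longrightarrow\ \frac{\det(\hat G-I)}{\det\Omega}\det\big[(\hat G-I)^{-1}p,\,R_0\big]=\frac{\det(\hat G-I)}{\det\Omega}\;p^T(\hat G-I)^{-1}q_0 .$$

We substitute this limit, (24) and $N\to I+\Omega$ into $z=-\chi(q+RN^{-1}\omega)$, and obtain

$$\mathrm e^tz\ \longrightarrow\ \frac{\det(I+\Omega)\det(\hat G-I)}{\det\Omega\,\det\hat G}\,(\hat G-I)^{-1}\hat Gz_0 .$$

Multiplication by $G^{-1/2}$ gives (21). $\square$

**Corollary 2.** *Under all the hypotheses of Theorem 4, there is a number $D$ such that $\|z(t)\|\sim\mathrm e^{-(t-D)}\|z_0\|$ as $t\to\infty$. If $\mu\le\sigma\le L$ and the $\lambda_i$ are the eigenvalues of $G$, then*

$$\Big|D-\sum_{\lambda_i<\sigma}\ln\Big(\frac{2\sigma}{\lambda_i}-1\Big)\Big|\le\ln(2\kappa).$$

**Proof.** By (24) and step (iii),

$$\mathrm e^D=\frac{\|\hat Gz_0\|\det(I+\Omega)}{\|z_0\|\det\hat G}.$$

By Cauchy's interlacing theorem, the eigenvalues of $\Omega$ interlace the numbers $|\lambda_i/\sigma-1|$. Hence $\det(I+\Omega)=\gamma^{-1}\prod_i(1+|\lambda_i/\sigma-1|)$ with $1\le\gamma\le\max\{2,L/\sigma\}$. After division by $\det\hat G$, the $i$-th factor is $2\sigma/\lambda_i-1$ if $\lambda_i<\sigma$, and 1 otherwise. The remaining factor $\|\hat Gz_0\|/(\gamma\|z_0\|)$ lies in $[1/(2\kappa),\kappa]$. $\square$

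**Remark 4.** The short-memory flow can be strictly slower. If $\theta=0$, then $N\preceq(L/\sigma)I$ in (22), so $\|z(t)\|\ge\mathrm e^{-Lt/\sigma}\|\zeta_0\|$. Here $\zeta_0\ne0$ unless $g_0$ is an eigenvector. For $\sigma>L$ and generic data, the full BFGS flow therefore attains the Newton rate, and the flow (2) does not.

**Remark 5.** Step (ii) also gives $\ddot\omega+2\|\omega\|^2\omega=\Omega^2\omega$. The same system governs the bound states of the reflectionless, or multi-soliton, potentials of Kay and Moses [11]. We do not use this connection.

**Theorem 5.** *Fix $0<\mu<L$ and $m<\infty$. Suppose that either*

*(a) the seed is a constant $\eta>2/L$, or*

*(b) the seed is the standard one and $\kappa>2$.*

*Then there are a quadratic of two variables and a point $x_0$ satisfying Assumption 1, and constants $T,c>0$, such that*

$$\max_{t_k\le T}\|x_k-x_N(t_k)\|\ge c$$

*for all sufficiently small $h$ and all steps $0<h_k\le h$ with $\sum_kh_k=\infty$. Moreover, for some $\vartheta\in(0,1)$, the step sequences $(h,\vartheta h,h,\dots)$ and $(\vartheta h,h,\vartheta h,\dots)$ place the last iterate with $t_k\le T$ on opposite sides of the line through $x_0$ and $x^*$, at distance at least $c$ from it.*

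**Proof.** (i) Take $G=\operatorname{diag}(\lambda_1,\lambda_2)$. Then $z_{k+1}=z_k-h_k\hat H_kz_k$ with $\hat H_k=G^{1/2}H_kG^{1/2}$. Let $q_k$ be the unit vector along $z_{k-1}-z_k$, and let $q_k^\perp$ be its rotation by a right angle. In these variables the seed matrix is $\eta_kG$, and the standard seed is $1/(q_k^TGq_k)$. The update with direction $q_j$ replaces $I-\hat H$ by its compression to $q_j^\perp$. So for $k\ge1$ we have $\hat H_kq_k=q_k$ and $\hat H_kq_k^\perp=\nu_kq_k^\perp$, where

$$\nu_k-1=(\gamma_k-1)\prod_{j=k_0}^{k-1}(q_j^Tq_{j+1})^2,\qquad\gamma_k=\eta_k\,(q_{k_0}^\perp)^TGq_{k_0}^\perp. \tag{25}$$

Write $z_k$ as a positive multiple of $q_k+\xi_kq_k^\perp$. Then $q_{k+1}$ and $z_{k+1}$ are positive multiples of $q_k+\nu_k\xi_kq_k^\perp$ and $(1-h_k)q_k+(1-h_k\nu_k)\xi_kq_k^\perp$, respectively. Hence

$$\xi_{k+1}=-\frac{(\nu_k-1)\,\xi_k}{1-h_k+(1-h_k\nu_k)\nu_k\xi_k^2},\qquad(q_k^Tq_{k+1})^2=\frac1{1+\nu_k^2\xi_k^2}. \tag{26}$$

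If $1<\gamma_k\le\bar\nu$ and $h\bar\nu<1$, then $1<\nu_k\le\bar\nu$, the denominator in (26) is positive, and

$$|\xi_{k+1}|\le\frac{\bar\nu-1}{2\sqrt{\bar\nu}\,(1-h\bar\nu)}. \tag{27}$$

Since $q_1$ is parallel to $Gz_0$, the number $\xi_1$ has a nonzero limit as $h\to0$ whenever $z_0$ is not an eigenvector.

(ii) In case (a), choose $\max\{\mu,2/\eta\}<\lambda_1<\lambda_2=L$. Take any $z_0$ off the axes, $T=1$ and $\bar\nu=\eta L$. Then always $2<\eta\lambda_1\le\gamma_k\le\bar\nu$.

In case (b), choose $\lambda_1=\mu$, $\lambda_2=\min\{L,3\mu\}$ and $\bar\nu=3$. Then $1+c\le\gamma_k\le3$ whenever $q_{k_0}$ and $q_k$ lie within $32^\circ$ of the first axis. For some angle $\delta\le1^\circ$, we have $\gamma_k\ge2+c$ whenever they lie within $2\delta$ of it. Start $z_0$ at the angle $\delta/2$ from this axis. While $\nu_k\le3$, the polar angle of $z_k$ changes by $O(h_k)$ in each step, and by (27) the angle between $q_k$ and $z_k$ is at most $31^\circ$. So for a small fixed $T$, induction shows that $z_k$ stays within $\delta$ of the axis and $1+c\le\gamma_k\le3$ for $t_k\le T$.

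In both cases, for $t_k\le T$, the $\xi_k$ are bounded and $1+c\le\gamma_k\le\bar\nu$. Also $\gamma_k\ge2+c$ when $\xi_{k_0}$ and $\xi_k$ are small.

(iii) By (25) and (26), $\nu_k\ge1+c$ and $|\xi_{k+1}|\ge c_1|\xi_k|$ for some $c_1\in(0,1]$. If $|\xi_k|\le\xi_*$, it follows that $|\xi_j|\le c_1^{-m}\xi_*$ for $k_0\le j\le k$. For a sufficiently small constant $\xi_*$, (25) then gives $\nu_k\ge2+c$, and (26) gives $|\xi_{k+1}|\ge|\xi_k|$. Consequently

$$|\xi_k|\ge\min\{|\xi_1|,\,c_1\xi_*\}\ge c,$$

and the signs of the $\xi_k$ alternate.

(iv) For $k\ge1$,

$$\frac{z_k^T\hat H_kz_k}{\|z_k\|^2}=1+\frac{(\nu_k-1)\xi_k^2}{1+\xi_k^2}\ge1+c.$$

Thus $\|z_k\|\le\mathrm e^{-(1+c)t_k+O(h)}\|z_0\|$. Comparison with $\mathrm e^{-t_k}z_0$ at the last index with $t_k\le T$ proves the first claim.

In step $k\ge1$, the polar angle of $z_k$ changes by

$$-h_k\frac{(\nu_k-1)\xi_k}{1+\xi_k^2}+O(h_k^2).$$

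These changes alternate in sign and have size between $ch_k$ and $Ch_k$. For small $\vartheta$ the long steps dominate. Since the sign of $\xi_1$ is the same for both step sequences, they produce total rotations of opposite signs, bounded away from zero. The rotations are less than a right angle if $T$ is reduced, and $\|z_k\|\ge c$ for $t_k\le T$. This proves the second claim. $\square$

## 5 Conclusions

For strongly convex problems with a bounded Lipschitz Hessian, the path of a BFGS-type continuation method with small steps is governed by the two numbers $h/\eta$ and $mh$. When $mh\to0$ and the seed stays below a constant less than $2/L$, one secant pair gives the same limit as many. That limit is the Newton flow when $h/\eta\to0$ and the flow (2) when $h/\eta$ is fixed. When $h/\eta\to\infty$ and the Cauchy point is not optimal, it is a segment followed by a geodesic. With the standard seed, and hence with the formula of [13], the Newton flow is followed when $\kappa<2$. When $\kappa>2$, the path can depend on the pattern of the steps, however small they are. Multiplying the seed by $\sqrt h$ restores the Newton flow for every $\kappa$.

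These results concern small steps. They give no complexity bounds for unit steps, for line searches, or for the complete adaptive algorithm of [13]. We have not treated the boundary cases $\eta L=2$ and $\kappa=2$, the extremes $h/\eta\to0$ and $h/\eta\to\infty$ for general long memory, or nonconvex objectives.
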